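\documentclass[11pt, a4paper]{amsart}
\usepackage{amssymb, amsmath, amsthm, mathptmx, cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A Sharp Scaling Law for Sampled-Data Manipulator Control]{A Sharp Scaling Law for Local Sampled-Data Regulation of Long Manipulators with Kinematic Tolerances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine how the best attainable speed of a digital manipulator controller depends on the number $n$ of links. We consider local exponential regulation of a rigid revolute open chain without gravity or friction, with sampling period $h$ and with the geometry of each link and joint known to a tolerance $\eps$. A velocity-free variant of virtual decomposition control, in which the virtual cutting points are compliant, attains a rate of order $h^{-1}(1+\eps n^2)^{-1}$ at every target. For chains that repeat a generic link geometry, we show that this order is optimal at the worst target among all differentiable time-invariant controllers using sampled joint positions and velocities, centralized ones included. For fixed $\eps$ the same order in $n$ is attained by identical fourth-order joint servos that do not communicate. If the sensitivity peak is bounded by $\gamma$, the sharp exponent of $1+\eps n^2$ for uniform, nominally planar chains becomes $-\pi/(\pi-\arcsin(1/\gamma))$. Finally, for chains with bounded link data and any fixed $\eps>0$, even differentiable time-varying controllers cannot keep the worst-target rate independent of $n$.
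\end{abstract}

\maketitle

\section{Introduction}

Virtual decomposition control (VDC) \cite{ZhuBook} builds the controller of a robot from modules, one for each link and joint, which exchange velocities and forces across virtual cutting points. Humaloja, Koivum\"aki, Paunonen and Mattila \cite{Hum20} added velocity observers to these modules and proved semiglobal exponential convergence. They emphasized that their gain conditions involve only the individual subsystems, and therefore do not change when degrees of freedom are added. Modular control \cite{Hej26} and estimation \cite{Yaq26} have since been developed further, and without the modularity requirement global exponential tracking by position feedback is known \cite{Rom15}. The question behind the modular approach is whether a long manipulator can be controlled as fast as a short one, and how much coordination between the joints this takes.

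The control results above are in continuous time and assume exact kinematics. An implementation has a sampling period $h>0$, and each link and joint is built and calibrated to a tolerance $\eps>0$. Neither imperfection alone forces the local convergence rate to decrease with the number $n$ of links: without sampling one can raise the gains, and with an exact model one can invert the inertia matrix. We show that the two together do, and we find the exact order of the loss.

The main contribution of the paper, Theorem \ref{thm:main}, is the two-sided estimate
\begin{equation}\label{eq:law}
\text{optimal rate at the worst target}\ \asymp\ \frac{1}{h\,(1+\eps n^2)} .
\end{equation}
It concerns local exponential regulation, at rates up to $1/h$, of rigid revolute chains without gravity or friction. The rate is attained for every chain with bounded link data and at every target. The matching limitation holds for chains that repeat one link geometry, for an open and dense set of geometries and also for distinct parallel axes. It applies to every finite-dimensional time-invariant controller that uses sampled joint positions and velocities and is differentiable at the equilibrium. The controller may be centralized and nonlinear, and its order, gains and overshoot are unrestricted. For uniform, nominally planar chains we also find the cost of a robustness margin. If the sensitivity peak is at most $\gamma$, then $1+\eps n^2$ in \eqref{eq:law} is raised to the power
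\begin{equation}\label{eq:beta}
\beta=\frac{\pi}{\pi-\varphi},\qquad \varphi=\arcsin\frac1\gamma .
\end{equation}
Thus $n^{-2}$ becomes $n^{-12/5}$ for $\gamma=2$, and the exponent tends to $-4$ as $\gamma\to1$. Theorem \ref{thm:tv} gives a weaker limitation, still tending to zero with $n$, for arbitrary link geometries and differentiable time-varying controllers.

The optimal design needs no velocity data. It adds one term to the VDC recursion, which makes the virtual cutting points compliant, and each joint needs to communicate over only $O(1/\eps)$ links. With no communication and no geometric model, identical joint servos attain the order $h^{-1}n^{-2}$. In the setting of \eqref{eq:law}, coordination therefore improves the rate by at most a factor of order $1/\eps$, and a size-independent rate requires a calibration accuracy of order $n^{-2}$.

The limitation has a mechanical origin. In certain postures the bearings of the chain carry a cantilever load without help from the motors. Tilting the joint axes slightly then turns a light joint motion into a very heavy one. We express this by showing that the inertia matrix becomes singular for a \emph{complex} tilt of size $O(n^{-2})$, and that such a singularity bounds the rate of every controller in the class.

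The growth of the condition number of the inertia matrix with $n$ was documented by Featherstone \cite{Fea04}, and the fragility of inverse-based control of ill-conditioned plants is classical \cite{Sko88}. Known scaling limits for networks, such as \cite{Bam12}, assume local feedback, which our limitation does not. Our analytic tool descends from Tannenbaum's solution of the gain margin problem \cite{Tan80} and from the Schwarz lemma for the spectral radius \cite{Glo74}. The resulting square root law for convergence rates under a given range of gain uncertainty is known from optimization \cite{Ugr23,Wu24,Van25}. The use of a constant phase lead goes back to Bode \cite{Bod45}, and compliant constraints are common in multibody simulation \cite{Tod14}. To our knowledge, the determination of the effective uncertainty that kinematic tolerances create in a long chain, from above and from below, is new, and so are the resulting laws.

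Sections \ref{sec:pre} and \ref{sec:model} contain the preliminaries and the problem formulation. The controller is constructed in Section \ref{sec:design}, and the obstructions are derived in Section \ref{sec:obs}. The main results are proved in Section \ref{sec:main}. Section \ref{sec:ex} treats an arm for which encoder offsets alone cause the loss, and Section \ref{sec:concl} concludes. The longer proofs of lemmas are in the appendices.

\section{Mathematical Preliminaries}\label{sec:pre}

We write $|\cdot|$ for the Euclidean norm and $e_i$ for the standard basis vectors. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ and $\varrho(\cdot)$ denote the operator norm, Frobenius norm, trace norm and spectral radius. Transposes are taken without complex conjugation.

\subsection{Twists and Wrenches}

Physical units are fixed throughout. A twist $V=(\mathbf v,\boldsymbol\omega)\in\mathbb R^6$ and a wrench $F=(\mathbf f,\mathbf m)\in\mathbb R^6$ are expressed in body frames. A change of frame multiplies twists by a $6\times6$ matrix, and its transpose carries wrenches in the opposite direction \cite[Sect.~2.5]{ZhuBook}. The diagonal blocks of this matrix are rotations, and the norm of its one nonzero off-diagonal block is the distance between the two origins. Hence its norm is at most one plus that distance.

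\subsection{Two Facts on Eigenvalues}

By Weyl's inequality \cite[Thm.~II.3.6]{Bha97}, the eigenvalues of a square matrix $X$ satisfy $\sum_j|\lambda_j|\le\|X\|_1$. The same bound holds for $\sum_j|X_{jj}|$.

By Vesentini's theorem \cite[Sect.~6.4]{Ran95}, $\log\varrho(X(z))$ is subharmonic if $X(z)$ is a holomorphic matrix function. We apply it to $\psi(X(z))$, where $\psi$ is holomorphic on an open set containing all the spectra of $X(z)$. The matrix $\psi(X(z))$ is then holomorphic in $z$, and its eigenvalues are the numbers $\psi(\lambda_j)$.

\section{The System Model}\label{sec:model}

\subsection{Kinematics and Dynamics}

The nominal manipulator is an open chain of $n$ rigid links on a fixed base, with revolute joints and no joint limits. Frame $\{\mathbf B_i\}$ is fixed to link $i$, and its third coordinate axis is the axis of joint $i$. With $\mathbf z_\tau=[0\ 0\ 0\ 0\ 0\ 1]^T$, the link twists satisfy
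\begin{equation}\label{eq:kin}
V_i=A_iV_{i-1}+\mathbf z_\tau\dot q_i,\qquad V_0=0,
\end{equation}
where $A_i=A_i(q_i)$ transforms twists from $\{\mathbf B_{i-1}\}$ to $\{\mathbf B_i\}$. The kinetic energy is $\frac12\sum_i(V_i^T\mathbf M_iV_i+I_{m,i}\dot q_i^2)$, and the only applied forces are the joint torques $\tau$. This is the model of \cite{Hum20} without gravity and friction.

\begin{assumption}\label{ass}
Consecutive origins are at distance at most $\ell$, and $\mu^{-1}I\le\mathbf M_i\le\mu I$ and $\mu^{-1}\le I_{m,i}\le\mu$ for all $i$.
\end{assumption}

\begin{definition}
The manipulator is \emph{uniform} if, for $i\ge2$, the pose of $\{\mathbf B_i\}$ in $\{\mathbf B_{i-1}\}$ is
\[
\mathrm{Rot}_x(\alpha)\,\mathrm{Trans}_x(a)\,\mathrm{Trans}_z(d)\,\mathrm{Rot}_z(q_i)
\]
with Denavit--Hartenberg parameters $(a,\alpha,d)$ independent of $i$. The inertias need not be equal. A uniform manipulator is \emph{nondegenerate} if $d\sin\alpha\ne0$, or if $\sin\alpha=0$ and $a\ne0$. It is \emph{planar} if $\alpha=d=0$, $a\neq 0$, and every link is symmetric under reflection in the plane of motion of the origins.
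\end{definition}

The letters $c$, $C$ and $n_0$ denote positive constants that may change from line to line. They depend only on $\ell$, $\mu$ and the number $\gamma$ introduced below, and in statements about uniform manipulators also on $(a,\alpha,d)$. They never depend on $n$, $\eps$ or $h$.

Fix a target $q_d$ and evaluate the $A_i$ there. Let $B$ be the block matrix with identity blocks on the diagonal, $-A_i$ in position $(i,i-1)$, and zeros elsewhere. Put $S=\diag(\mathbf z_\tau,\dots,\mathbf z_\tau)$, $\mathbf M=\diag(\mathbf M_i)$ and $I_m=\diag(I_{m,i})$. Then \eqref{eq:kin} reads $BV=S\dot q$, and the joint space inertia matrix at the target is
\begin{equation}\label{eq:M}
M=S^TB^{-T}\mathbf MB^{-1}S+I_m\ \ge\ \mu^{-1}I .
\end{equation}

\begin{lemma}\label{lem:chain}
We have $\|B^{-1}\|\le\|B^{-1}\|_1\le Cn^2$, and every block column of $B^{-1}$ has norm at most $Cn^{3/2}$. Among any seven consecutive joints there is a joint $i$ with $(M^{-1})_{ii}\ge c$.
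\end{lemma}

\begin{proof}
For $j\ge i$, block $(j,i)$ of $B^{-1}$ is $A_j\cdots A_{i+1}$. This is a single change of frame, so its norm is at most $1+\ell(j-i)$, and the column bound follows. Now split the chain into two halves. The diagonal parts of $B^{-1}$ are the corresponding matrices of the two halves. The off-diagonal part has norm at most $n(1+\ell n)$. Its rank is at most six, because it factors through the twist of the middle link. Hence the supremum $b_k$ of $\|B^{-1}\|_1$ over chains of at most $2^k$ links satisfies $b_k\le2b_{k-1}+C4^k$, which gives $b_k\le C4^k$.

Seven joint twists expressed in one frame are linearly dependent. So there is a unit vector $u$ of joint velocities, supported on the seven joints, that moves at most six links. Then $u^TMu\le C$, and for one of these joints $1/7\le u_i^2\le(M^{-1})_{ii}\,u^TMu$.
\end{proof}

\subsection{Tolerances}

In the actual manipulator, joint $i$ moves link $i$ along a constant twist $S_i'$ per unit of the measured coordinate $q_i$. At the reading $q=q_d$, its changes of frame are $A_i'$. For $\eps\in(0,1]$, let $\mathcal U_\eps$ be the set of all such manipulators with
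\[
\|A_i'-A_i\|\le\eps,\qquad |S_i'-\mathbf z_\tau|\le\eps\qquad\text{for all } i,
\]
and with any inertias $\mathbf M_i'$, $I_{m,i}'$ within the bounds of Assumption \ref{ass}. This covers encoder offsets and errors in link dimensions, axis directions and transmission ratios. The limitations below are proved with the inertias equal to their nominal values.

We define $B'$, $S'$ and $M'$ as in \eqref{eq:M}. Consecutive origins are now at distance at most $\ell+1$, so the first part of the proof of Lemma \ref{lem:chain} gives
\begin{equation}\label{eq:crude}
\|B'^{-1}\|\le Cn^2,\qquad \mu^{-1}I\le M'\le Cn^4I .
\end{equation}

\subsection{Controllers and Convergence Rates}

Let $x_k=(q(kh)-q_d,\dot q(kh))$. A \emph{controller} is a finite-dimensional system
\begin{equation}\label{eq:ctrl}
\xi_{k+1}=f_k(\xi_k,x_k),\qquad \tau_k=g_k(\xi_k,x_k),\qquad \xi_0=0,
\end{equation}
where $f_k$ and $g_k$ vanish at the origin and are differentiable there. The torque $\tau_k$ is held on $[kh,(k+1)h)$. The controller is \emph{time-invariant} if $f_k$ and $g_k$ do not depend on $k$. It may depend in any way on the nominal model, $q_d$, $\eps$ and $h$.

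\begin{definition}\label{def:rate}
A controller has \emph{rate} $\sigma\in(0,1/h]$ on a set of manipulators if there are $K,\delta_0>0$ such that $|x_k|\le Ke^{-\sigma kh}|x_0|$ for every manipulator in the set, all $|x_0|\le\delta_0$ and all $k\geq 0$.
\end{definition}

The numbers $K$ and $\delta_0$ may depend on $n$, $\eps$ and $h$. Nothing is required of $\xi_k$. Thus differentiable adaptation laws that stop at zero error are included, with $\xi$ containing the deviation of the estimate from its initial value.

The Coriolis forces are quadratic in $\dot q$, so the linearization of the sampled manipulator at the target is
\begin{equation}\label{eq:lin}
x_{k+1}=\mathsf Ax_k+\mathsf BM'^{-1}\tau_k,\qquad
\mathsf A=\begin{bmatrix}I&hI\\0&I\end{bmatrix},\quad
\mathsf B=\begin{bmatrix}\frac12h^2I\\hI\end{bmatrix}.
\end{equation}
Differentiating $x_k$ with respect to $x_0$ at zero shows that the estimate of Definition \ref{def:rate} passes to the linearized closed loop. Note that
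\begin{equation}\label{eq:P}
(zI-\mathsf A)^{-1}\mathsf B=\begin{bmatrix}P(z)I\\ \frac{h}{z-1}I\end{bmatrix},\qquad
P(z)=\frac{h^2(z+1)}{2(z-1)^2}.
\end{equation}
A time-invariant controller linearizes to $\tau=-\mathsf C(z)x$ with $\mathsf C$ proper and rational. Put
\[
Z(z)=\mathsf C(z)(zI-\mathsf A)^{-1}\mathsf B,\qquad R_{M'}(z)=(M'+Z(z))^{-1}.
\]
The sensitivity function at the torque input is $M'R_{M'}$. We measure it in the norm dual to the kinetic energy. For $\gamma\in(1,\infty]$, the controller has \emph{peak at most} $\gamma$ on a set of manipulators if for each of them
\[
\|M'^{1/2}R_{M'}(z)M'^{1/2}\|\le\gamma\qquad\text{for } |z|=1 .
\]
We define $\varphi$ and $\beta$ by \eqref{eq:beta}. The value $\gamma=\infty$ imposes no condition and gives $\beta=1$.

\section{Controller Design}\label{sec:design}

The control law is
\begin{equation}\label{eq:design}
u_i=-\Psi(z)(q_i-q_{id}),\qquad \tau=Nu .
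\end{equation}
The scalar filter $\Psi$ is the same for all joints and serves as both joint observer and joint feedback. The constant matrix $N$ couples the joints.

\subsection{Filter for Joint $i$}

\begin{lemma}\label{lem:filter}
Let $\gamma\in(1,\infty]$ and $\kappa\ge1$. There are $\rho\in(0,1)$ with $\rho\le\exp(-c\kappa^{-\beta/2})$ and a proper real rational filter $\Psi$, with poles in $|z|<\rho$ and $\Psi(1)\ne0$, such that
\begin{equation}\label{eq:margin}
|m+\Psi(z)P(z)|>m/\gamma\qquad\text{for all } m\in[1,\kappa],\ |z|\ge\rho,\ z\neq 1 .
\end{equation}
If $\gamma=\infty$, the order of $\Psi$ is at most four.
\end{lemma}

\begin{proof} See Appendix \ref{app:filter}, where the filter is constructed. \end{proof}

\subsection{Compliant Virtual Cutting Points}

We need a single matrix $N$ with $N\le M'\le\kappa N$ on all of $\mathcal U_\eps$ and with $\kappa$ as small as possible. Given the joint commands $u_i$, define required link accelerations $W_i$ and required wrenches $F_i$ by
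\begin{equation}\label{eq:vdc}
W_i=A_iW_{i-1}+\mathbf z_\tau u_i-\eps^2F_i,\qquad
F_i=\mathbf M_iW_i+A_{i+1}^TF_{i+1},
\end{equation}
with $W_0=0$ and $F_{n+1}=0$, and set $(N_\eps u)_i=I_{m,i}u_i+\mathbf z_\tau^TF_i$. Without the term $-\eps^2F_i$, this is the inertial part of the usual VDC recursion. Eliminating $W$ gives
\begin{equation}\label{eq:N}
N_\eps=I_m+S^T\Gamma^{-1}S,\qquad \Gamma=B\mathbf M^{-1}B^T+\eps^2I .
\end{equation}
Since $\Gamma$ is block tridiagonal and positive definite, $N_\eps u$ can be computed by two sweeps along the chain in $O(n)$ operations.

\begin{lemma}\label{lem:N}
Every manipulator in $\mathcal U_\eps$ satisfies
\begin{equation}\label{eq:sandwich}
cN_\eps\le M'\le C(1+\eps n^2)^2N_\eps .
\end{equation}
The same holds, with other constants, for a symmetric matrix $\widetilde N_\eps$ whose $i$th row involves only the joints and nominal link data within $C/\eps$ links of joint $i$.
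\end{lemma}

\begin{proof}
The equations \eqref{eq:vdc} are the optimality conditions for
\begin{equation}\label{eq:var}
\nu:=u^TN_\eps u=u^TI_mu+\min_W\left\{W^T\mathbf MW+\eps^{-2}|Su-BW|^2\right\}.
\end{equation}
Let $V'=B'^{-1}S'u$. Then $u^TM'u$ lies between $\mu^{-1}$ and $\mu$ times $|V'|^2+|u|^2$. Since $\|B-B'\|\le\eps$ and $\|S-S'\|\le\eps$, we have $|Su-BV'|\le\eps(|u|+|V'|)$. Testing \eqref{eq:var} with $W=V'$ gives the first inequality.

For the second, let $W$ be the minimizer. Then $|W|^2+|u|^2\le\mu\nu$ and $|Su-BW|\le\eps\sqrt\nu$. Consequently $|B'(V'-W)|=|S'u-B'W|\le C\eps\sqrt\nu$, and \eqref{eq:crude} yields $|V'|\le C(1+\eps n^2)\sqrt\nu$.

For the last claim we approximate the inverse by a polynomial, as in \cite{Dem84}. The spectrum of $\Gamma$ lies in $[\eps^2,\Lambda]$, where $\Lambda=\mu(2+\ell)^2+1$. Let $T_r$ be the Chebyshev polynomial of degree $r=\lceil\sqrt\Lambda/\eps\rceil$, and define a polynomial $p_r$ by
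\[
1-sp_r(s)=T_r\left(\frac{\Lambda+\eps^2-2s}{\Lambda-\eps^2}\right)\Big/\,T_r\left(\frac{\Lambda+\eps^2}{\Lambda-\eps^2}\right).
\]
As $T_r(1+y)\ge1+r^2y$ for $y\ge0$, we get $|1-sp_r(s)|\le1/2$ on $[\eps^2,\Lambda]$. Hence $\widetilde N_\eps=I_m+S^Tp_r(\Gamma)S$ lies between $\frac12N_\eps$ and $\frac32N_\eps$. It has the stated locality because $\deg p_r<r$.
\end{proof}

\section{Obstructions to Fast Convergence}\label{sec:obs}

\subsection{Complex Singularities of the Inertia Matrix}

\begin{lemma}\label{lem:schwarz}
Consider a family of manipulators whose inertia matrices at the target are $M(t)=M_0+tM_1+t^2M_2$ for $t\in[-\eps,\eps]$, and suppose that $\det M(t_0)=0$ for some $t_0\in\mathbb C$. Let a time-invariant controller have rate $\sigma$ on each of them.
\begin{enumerate}
\item[(a)] Then $\sinh(\sigma h)\le|t_0|/\eps$.
\item[(b)] If also $M_1=0$, $M(t)\ge\frac12M_0$ on $[-\eps,\eps]$, and the controller has peak at most $\gamma$ on the family, then $\sigma h\le C(|t_0|/\eps)^\beta$.
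\end{enumerate}
\end{lemma}

\begin{proof} See Appendix \ref{app:schwarz}. \end{proof}

\subsection{Loads Carried by the Bearings}

\begin{definition}
A \emph{passive load} at the target is a family of wrenches $F_i=(\mathbf f_i,\mathbf m_i)$, with $F_{n+1}=0$, such that
\[
\mathbf z_\tau^TF_i=0,\qquad |F_i-A_{i+1}^TF_{i+1}|\le1\qquad\text{for all } i .
\]
\end{definition}

In other words, each link $j$ is loaded by a wrench $(B^TF)_j$ of norm at most one, $F_i$ is the resultant of the loads on links $i,\dots,n$, and this resultant has no moment about axis $i$.

\begin{lemma}\label{lem:posture}
\begin{enumerate}
\item[(a)] Every manipulator has a target with a passive load such that $|\mathbf m_i|=n-i+1$ for all $i$.
\item[(b)] Every nondegenerate uniform manipulator with $n\ge n_0$ has a target with a passive load such that $|\mathbf m_i|\ge cn^2$ for $i\le n/2$. If $\sin\alpha=0$, the target is $q_d=0$.
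\end{enumerate}
\end{lemma}

\begin{proof} See Appendix \ref{app:posture}. \end{proof}

Given a passive load, choose unit vectors $\mathbf n_i$, perpendicular to axis $i$, with $\mathbf n_i^T\mathbf m_i=|\mathbf m_i|$. Define the twists $E_i=(0,\mathbf n_i)$, put $E=\diag(E_i)$, and let
\[
G=\begin{bmatrix}\mathbf M^{1/2}B^{-1}S\\ I_m^{1/2}\end{bmatrix},\qquad
G_1=\begin{bmatrix}\mathbf M^{1/2}B^{-1}E\\ 0\end{bmatrix}.
\]
Then $M=G^TG$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the range of $G$. The vector $w=(\mathbf M^{-1/2}B^TF,0)$ satisfies $w^TG=F^TS=0$, $w^TG_1e_i=|\mathbf m_i|$ and $|w|^2\le\mu n$. Therefore
\begin{equation}\label{eq:normal}
|\Pi G_1e_i|\ge|\mathbf m_i|/\sqrt{\mu n}.
\end{equation}

For a diagonal matrix $D$ with entries in $\{-1,0,1\}$, replace the joint twists by $S_i'=\mathbf z_\tau+tD_{ii}E_i$ and keep all other data nominal. An affected joint is still revolute. Its axis is tilted by $\arctan|t|$, and its transmission ratio changes by the factor $\sqrt{1+t^2}$. For $|t|\le\eps$ this manipulator belongs to $\mathcal U_\eps$, and its inertia matrix is
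\begin{equation}\label{eq:MD}
M_D(t)=(G+tG_1D)^T(G+tG_1D).
\end{equation}

\begin{lemma}\label{lem:root}
For the target and load of Lemma \ref{lem:posture}(b) and $n\ge n_0$, there are signs $D_{ii}=\pm1$ and $t_0\in\mathbb C$ such that $\det M_D(t_0)=0$ and $|t_0|\le Cn^{-2}$.
\end{lemma}

\begin{proof} See Appendix \ref{app:root}. \end{proof}

\section{Convergence Rate of the Entire System}\label{sec:main}

\begin{theorem}\label{thm:main}
Consider the model of Section \ref{sec:model} under Assumption \ref{ass}. Let $h>0$, $\eps\in(0,1]$ and $\gamma\in(1,\infty]$, and let $\beta$ be given by \eqref{eq:beta}.
\begin{enumerate}
\item[(i)] For every manipulator and every target, the velocity-free law \eqref{eq:design}, with $N$ a constant multiple of $N_\eps$ or $\widetilde N_\eps$ and $\Psi$ from Lemma \ref{lem:filter}, has peak at most $\gamma$ and rate
\[
c\,h^{-1}(1+\eps n^2)^{-\beta}
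\]
on $\mathcal U_\eps$. With $N=\mu^{-1}I$, that is, with identical independent joint servos that do not depend on the target, peak at most $\gamma$ and rate $c\,h^{-1}n^{-2\beta}$ are attained on $\mathcal U_1$.
\item[(ii)] Every nondegenerate uniform manipulator has a target at which every rate $\sigma$ of a time-invariant controller on $\mathcal U_\eps$ satisfies
\[
\sigma\le C\,h^{-1}(1+\eps n^2)^{-1}.
\]
\item[(iii)] For a planar uniform manipulator and $q_d=0$, every time-invariant controller with rate $\sigma$ and peak at most $\gamma$ on $\mathcal U_\eps$ satisfies
\[
\sigma\le C\,h^{-1}(1+\eps n^2)^{-\beta}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma \ref{lem:N}, a constant multiple $N$ of $N_\eps$ or $\widetilde N_\eps$ satisfies $N\le M'\le\kappa N$ on $\mathcal U_\eps$ with $\kappa=C(1+\eps n^2)^2$. By \eqref{eq:crude}, the same holds on $\mathcal U_1$ for $N=\mu^{-1}I$ with $\kappa=Cn^4$. In each case take $\Psi$ and $\rho$ from Lemma \ref{lem:filter} for this $\kappa$, and use a minimal realization of $\Psi$ at each joint.

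Diagonalizing $M'$ and $N$ simultaneously splits the linearized closed loop into $n$ scalar loops with loop gains $\Psi P/m_j$, where $m_j\in[1,\kappa]$. Up to a constant factor, the characteristic polynomial of such a loop is the denominator of $\Psi$ times
\[
m_j(z-1)^2+\tfrac12h^2(z+1)\Psi(z).
\]
By Lemma \ref{lem:filter} it has no zeros in $|z|\ge\rho$. Moreover $Z=\Psi PN$, so
\[
M'^{1/2}R_{M'}M'^{1/2}=(I+\Psi P\,M'^{-1/2}NM'^{-1/2})^{-1}.
\]
This matrix is normal with eigenvalues $m_j/(m_j+\Psi P)$, and \eqref{eq:margin} gives the peak bound.

The sampled nonlinear closed-loop map is smooth in the state and in the parameters of the manipulator, and its Jacobian at the origin has spectral radius less than $\rho$. For each parameter value there is therefore a norm in which the map contracts by the factor $\rho$ near the origin, for all nearby parameter values. The parameter set is bounded, and the above argument applies on its closure. A finite cover gives uniform $K$ and $\delta_0$, with $\sigma h=c\kappa^{-\beta/2}$.

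(ii) Since $\sigma h\le1$ and $\eps\le1$, we may assume that $n\ge n_0$, and it suffices to prove $\sigma h\le C/(\eps n^2)$. Take the target of Lemma \ref{lem:posture}(b), and take $D$ and $t_0$ from Lemma \ref{lem:root}. Lemma \ref{lem:schwarz}(a), applied to the family \eqref{eq:MD}, gives $\sigma h\le|t_0|/\eps\le C/(\eps n^2)$.

(iii) We use the same family. The link twists generated by $S$ are even under reflection in the plane of motion. Those generated by $E$ are odd, since they are sums of rotations about lines in this plane. By the symmetry of the links, even and odd twists are $\mathbf M_j$-orthogonal. Thus $G^TG_1=0$ and
\[
M_D(t)=M+t^2DG_1^TG_1D\ge M .
\]
For $n\geq n_0$, Lemma \ref{lem:schwarz}(b) gives $\sigma h\le C(\eps n^2)^{-\beta}$. Together with $\sigma h\le1$ this proves the claim.
\end{proof}

The next theorem drops both time invariance and the conditions on the geometry, at the price of a smaller exponent. Its proof uses the classical Bernstein--Walsh growth argument.

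\begin{theorem}\label{thm:tv}
Consider the model of Section \ref{sec:model} under Assumption \ref{ass}. Every manipulator has a target at which every rate $\sigma$ of a controller \eqref{eq:ctrl} on $\mathcal U_\eps$, time-varying or not, satisfies $\sigma h\le C/(\eps\sqrt n)$. A nondegenerate uniform manipulator has a target at which $\sigma h\le C/(\eps n^{3/2})$.
\end{theorem}

\begin{proof}
Again we may assume that $n$ is large. Take the target and load of Lemma \ref{lem:posture}(a) or (b), respectively, and choose $i\le7$ with $(M^{-1})_{ii}\ge c$. Tilt only joint $i$, that is, let $M(t)$ be \eqref{eq:MD} with $D=e_ie_i^T$.

Let $y_0$ and $y_1$ be the components of $Ge_i$ and $G_1e_i$ orthogonal to the columns $Ge_j$, $j\ne i$. Eliminating the indices $j\ne i$ from $M(t)$ leaves the Schur complement
\[
s(t)=|y_0|^2+2t\,y_0^Ty_1+t^2|y_1|^2 ,
\]
which is positive for real $t$. Here $|y_0|^2=1/(M^{-1})_{ii}\le C$ and $|y_1|\ge|\Pi G_1e_i|$. By \eqref{eq:normal}, the zeros of $s$ form a nonreal pair $t_0,\bar t_0$ with
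\begin{equation}\label{eq:t0}
|t_0|=|y_0|/|y_1|\le C\sqrt n/|\mathbf m_i| .
\end{equation}
Block inversion gives $M(t)^{-1}=J+v(t)v(t)^T/s(t)$, where $J$ is constant with zero $i$th row and $v$ is affine with $v_i=1$. So $M(t)^{-1}$ is holomorphic on the Riemann sphere except for simple poles at $t_0$ and $\bar t_0$, and its $i$th row vanishes at $t=\infty$.

Start the linearized closed loop from $x_0=(e_i,0)$, and let $a_k(t)$ be the position error of joint $i$ at step $k$. By \eqref{eq:lin}, $a_k$ is a polynomial of degree at most $k$ in the entries of $M(t)^{-1}$. Hence its only poles are at $t_0$ and $\bar t_0$, with order at most $k$. We have $a_k(\infty)=1$, since joint $i$ is not accelerated when the $i$th row of $M^{-1}$ vanishes. On $[-\eps,\eps]$ we have $|a_k|\le Ke^{-\sigma kh}$.

Substitute $t=\frac\eps2(w+w^{-1})$ with $|w|\le1$. The unit circle corresponds to $[-\eps,\eps]$, the point $w=0$ to $t=\infty$, and the poles to two points $w_0,\bar w_0$ of the open disc. Multiply $a_k$ by the $k$th powers of the Blaschke factors of these points and apply the maximum principle at $w=0$. This gives $|w_0|^{2k}\le Ke^{-\sigma kh}$ for all $k$, whence
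\[
\sigma h\le2\log\frac1{|w_0|}\le\frac1{|w_0|}-|w_0|\le\frac{2|t_0|}{\eps}.
\]
Both claims now follow from \eqref{eq:t0} and Lemma \ref{lem:posture}.
\end{proof}

\begin{remark}\label{rem:scope}
The targets in the limitations are kinematically singular, and faster rates may be possible at other targets. The limitations do not cover controllers that use force sensors, or that identify the geometry by probing or by updates that are not differentiable at zero error. They do not contradict \cite{Hum20}, where time is continuous and the model is exact.
\end{remark}

\section{Example of a Roll--Pitch Arm}\label{sec:ex}

Consider $n$ equal links, with $n$ a multiple of eight, each rotationally symmetric about its centre line. The odd joints roll about the centre line, and the even joints pitch about axes that meet it at right angles. If all pitch angles vanish, the arm is straight for all roll angles. Start with parallel pitch axes and add $\lambda,-2\lambda,2\lambda,-2\lambda,\dots$ to the roll angles. The pitch axes are then turned alternately by $\lambda$ and $-\lambda$ about the centre line.

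Pitch velocities $u$ now bend the arm at the rates $u\cos\lambda$ in one plane and $Du\sin\lambda$ in the perpendicular plane, where $D=\diag(1,-1,1,-1,\dots)$. By symmetry, these two motions and the roll motion are orthogonal with respect to the kinetic energy. With $t=\sin\lambda$ we obtain
\[
M(t)=(1-t^2)M_a+t^2M_b,
\]
where $M_a$ and $M_b$ are the inertia matrices for $\lambda=0$ and $\lambda=\pi/2$.

Take zero roll velocities and let $u$ repeat the pattern $(1,-2,1,0)$. For $\lambda=0$ each period of the pattern moves only four links, so $u^TM_au\le Cn$. On the other hand, $Du$ repeats $(1,2,1,0)$. For $\lambda=\pi/2$ and large $n$, the outer half of the arm therefore moves at speeds of order $n^2$, and $u^TM_bu=(Du)^TM_a(Du)\ge cn^5$. Thus $M_a^{-1}M_b$ has an eigenvalue $\kappa\ge cn^4$, and $M(t)$ is singular at $t^2=-1/(\kappa-1)$. Since $M(t)\ge\frac12M_a$ for $t^2\le\frac12$, Lemma \ref{lem:schwarz} applies. We draw three conclusions for $n\geq n_0$.

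First, unknown encoder offsets of size at most $\eps$ produce the range $|t|\le\sin(\eps/2)$. Even if the mechanism is otherwise perfect, every time-invariant controller with peak at most $\gamma$ then has $\sigma h\le C(1+\eps n^2)^{-\beta}$.

Second, suppose that the arm is known exactly, but that one time-invariant controller \eqref{eq:ctrl} with peak at most $\gamma$ must serve all targets. The range $t^2\le\frac12$ gives $\sigma h\le Cn^{-2\beta}$. The independent servos of Theorem \ref{thm:main}(i) are thus of optimal order among all such controllers. Identical PD servos are much slower, even with exact velocities. For gains $k_p,k_d$ and an eigenvalue $m$ of $M_a$, the product of the two closed-loop poles is $1-(hk_d-\frac12h^2k_p)/m$. Stability for the smallest eigenvalue, which is at most $C$, bounds $hk_d-\frac12h^2k_p$. The largest eigenvalue, which is at least $cn^4$, then gives $\sigma h\le Cn^{-4}$.

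Third, the compliance in \eqref{eq:vdc} matters. Let the nominal value of $\lambda$ be $\eps/2$ and the actual value be zero, and use \eqref{eq:design} with the rigid recursion, so that $N=M(\sin(\eps/2))$. One of the scalar loops has the gain $1+(\kappa-1)\sin^2(\eps/2)\ge c\eps^2n^4$. A nonzero strictly proper discrete-time loop is unstable at large gain. Hence every fixed nonzero filter destabilizes the arm once $\eps n^2$ is large enough.

\section{Conclusions}\label{sec:concl}

For local sampled-data regulation of nondegenerate uniform chains without gravity or friction, we found the optimal order of the worst-target rate among differentiable time-invariant controllers, jointly in the number of links, the tolerance and the sampling period. For planar uniform chains we also found the exponent for every bound on the sensitivity peak. The optimal order is attained without velocity data by VDC with compliant cutting points and, for a fixed tolerance, by independent joint servos. For time-varying controllers, the optimal order for nondegenerate uniform chains at a fixed tolerance lies between $n^{-2}$ and $n^{-3/2}$, and we have not determined it. The effects of gravity, friction and force measurements also remain open.

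\appendix

\section{Proof for Lemma \ref{lem:filter}}\label{app:filter}

Let $p=2/\beta\in(1,2]$, so that $p\pi/2=\pi-\varphi$. Fix $\delta>0$, depending only on $\gamma$, such that $\delta<1/20$, $4\delta<1-1/\gamma$ and $\delta^{p-1}\le1/4$. Put
\[
\eta=\delta^4\kappa^{-1/p},\qquad r=1-\frac\eta4,\qquad \rho=\frac{1+r}2=1-\frac\eta8,
\]
and define
\[
\Sigma(z)=\left(\frac{z-1}{z-r}\right)^2\frac{z+1-\rho^2}{z},\qquad H=1-(1-\eta)\Sigma .
\]
Then $\Sigma(-1)=\Sigma(\infty)=1$, and the only zero of $\Sigma$ in $|z|\ge\rho$ is the double zero at $1$.

On $|z|=\rho$ we have
\[
|z-1|^2-|z-r|^2=2(1-r)(\rho-\re z),\qquad |z-r|^2\ge2r(\rho-\re z),
\]
so the first factor of $\Sigma$ has modulus at most $1/r$. So does the second, because $1-\rho^2\le1-r$ and $\rho\geq r$. By the maximum principle, $|\Sigma|\le r^{-2}$ in $|z|\ge\rho$. Since $r^4\ge1-\eta$, it follows that $|1-H|^2\le1-\eta$ there, that is, $2\re H\ge|H|^2+\eta$. Hence
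\begin{equation}\label{eq:argH}
0<|H|\le2,\qquad |\arg H|\le\frac\pi2-\frac12\left(|H|+\frac\eta{|H|}\right).
\end{equation}
Using principal powers, set
\[
L=\delta^{p+1}\,\frac{(H/\eta)^p-1}{1-H^p},\qquad \Psi_0=L/P .
\]
By \eqref{eq:argH}, $H^p=1$ only where $H=1$. So the only pole of $L$ in $|z|\ge\rho$ is a double pole at $1$, and $L$ vanishes at $-1$ and $\infty$. By \eqref{eq:P}, $\Psi_0$ is holomorphic in a neighbourhood of $\{|z|\ge\rho\}\cup\{\infty\}$, and $\Psi_0(1)\ne0$.

We verify $|m+L|>m/\gamma$ for $m\in[1,\kappa]$ in three cases. If $|H|\le\eta/\delta$, then $|L|\le4\delta<1-1/\gamma$, which suffices since $m\ge1$. If $|H|\ge\delta$, then
\[
|L|\ge\tfrac1{10}\delta^{p+1}(\delta/\eta)^p=\tfrac1{10}\delta^{1-2p}\kappa>2\kappa,
\]
which suffices since $m\le\kappa$. In the remaining case $|H|<\delta$ and $\eta/|H|<\delta$, and
\[
L=\delta^{p+1}(H/\eta)^p\,\frac{1-(\eta/H)^p}{1-H^p}\ne0 .
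\]
As $|\arg(1-w)|\le2|w|$ for $|w|<1$, \eqref{eq:argH} gives
\[
|\arg L|\le\frac{p\pi}2-\left(\frac p2-2\delta^{p-1}\right)\left(|H|+\frac\eta{|H|}\right)<\pi-\varphi .
\]
Therefore $|m+L|>m\sin\varphi=m/\gamma$.

If $\gamma=\infty$, then $p=2$ and we take $\Psi=\Psi_0$. Its poles are among $\rho^2-1$ and the three zeros of $1+H$, so its order is at most four. If $\gamma<\infty$, note that \eqref{eq:margin} and $\Psi(1)\ne0$ follow from
\[
\left|m(1-z^{-1})^2+\tfrac12h^2z^{-1}(1+z^{-1})\Psi(z)\right|>\frac m\gamma\,|1-z^{-1}|^2 .
\]
For $\Psi=\Psi_0$ this strict inequality holds on the compact set $|z^{-1}|\le1/\rho$, $m\in[1,\kappa]$. The power series of $\Psi_0$ in $z^{-1}$ has real coefficients and converges uniformly there. We take $\Psi$ to be a sufficiently long partial sum. Finally, $\rho\le e^{-\eta/8}$ and $\eta=\delta^4\kappa^{-\beta/2}$. \qed

\section{Proof for Lemma \ref{lem:schwarz}}\label{app:schwarz}

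Let $\rho=e^{-\sigma h}$ and $\Omega=\{|z|>\rho\}\cup\{\infty\}$, and write $R_t=R_{M(t)}$ for $t\in[-\eps,\eps]$. The $z$-transform of the linearized closed-loop state is $z\Phi(z)x_0$, where $\Phi=(zI-\mathsf A+\mathsf BM(t)^{-1}\mathsf C)^{-1}$. By the rate assumption, $\Phi$ has no poles in $|z|>\rho$. Direct multiplication shows that
\[
\Phi\,\mathsf BM(t)^{-1}=(zI-\mathsf A)^{-1}\mathsf B\,R_t .
\]
By \eqref{eq:P}, neither $PR_t$ nor $R_t/(z-1)$ has poles in $|z|>\rho$. As $Z(\infty)=0$, we conclude that
\[
R_t\text{ is holomorphic on }\Omega,\qquad R_t(\infty)=M(t)^{-1},\qquad R_t(z)=O(|z-1|^2)\text{ as }z\to1 .
\]
With $\Delta_t=M(t)-M_0$, the resolvent identity gives
\begin{equation}\label{eq:res}
(I+R_0\Delta_t)R_t=R_0,\qquad (I+R_0\Delta_t)(I-R_t\Delta_t)=I\qquad\text{on }\Omega .
\end{equation}

(a) Define
\[
\mathcal K(z)=\begin{bmatrix}R_0(z)M_1&R_0(z)M_2\\-I&0\end{bmatrix},
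\qquad\text{so that}\qquad \det(I+t\mathcal K)=\det(I+R_0\Delta_t).
\]
By \eqref{eq:res} this determinant does not vanish for $z\in\Omega$ and $t\in[-\eps,\eps]$. So the spectrum of $\eps\mathcal K(z)$ avoids $(-\infty,-1]\cup[1,\infty)$. The map $w\mapsto2w/(1+w^2)$ takes the unit disc conformally onto the complement of these two rays. Let $\psi$ be its inverse. Then $\log\varrho(\psi(\eps\mathcal K(z)))$ is negative and subharmonic on $\Omega$.

An eigenvalue $\lambda$ of $\mathcal K(z)$ satisfies $\det(\lambda^2I-\lambda R_0M_1+R_0M_2)=0$. Hence
\[
|\lambda|\le\|R_0M_1\|+\|R_0M_2\|^{1/2}=O(|z-1|)\qquad\text{as }z\to1 .
\]
The function $b(z)=\rho(z-1)/(z-\rho^2)$ maps $\Omega$ conformally onto the unit disc, with $b(1)=0$ and $b(\infty)=\rho$. The difference $\log\varrho(\psi(\eps\mathcal K))-\log|b|$ is subharmonic on $\Omega\setminus\{1\}$ and bounded above near $1$, so it extends subharmonically to $\Omega$. Its upper limit on $|z|=\rho$ is at most zero. By the maximum principle $\varrho(\psi(\eps\mathcal K))\le|b|$, and thus
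\begin{equation}\label{eq:spec}
\eps\,\varrho(\mathcal K(z))\le\frac{2|b(z)|}{1-|b(z)|^2},\qquad z\in\Omega .
\end{equation}
At $z=\infty$ the right-hand side is $1/\sinh(\sigma h)$, and $-1/t_0$ is an eigenvalue of $\mathcal K(\infty)$. This proves (a).

(b) In view of (a), we may assume that $\gamma<\infty$ and $|t_0|^2\le\frac12\eps^2\cos\varphi$. Put $\Delta=\eps^2M_2$. By the maximum principle, the peak bound holds for all $|z|\ge1$, including $\infty$. Fix such a $z$. Let $s\in(0,1]$ and $t=\eps\sqrt s$, so that $\Delta_t=s\Delta$. From $0<M_0\le2M(t)$ we get $\|M(t)^{-1/2}\Delta M(t)^{-1/2}\|\le1/s$, and so $\varrho(R_t\Delta)\le\gamma/s$. By \eqref{eq:res},
\[
I+wR_0\Delta=(I+sR_0\Delta)\bigl(I+(w-s)R_t\Delta\bigr)
\]
is invertible for all complex $w$ with $|w-s|<s\sin\varphi$. Choosing $s=|w|/\cos\varphi$ shows that this covers every $w$ with $|\arg w|<\varphi$ and $0<|w|\le\cos\varphi$.

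It follows that $-R_0\Delta\cos\varphi$ has no eigenvalue in $\{y:|\arg y|<\varphi,\ |y|\ge1\}$. This set contains the closed sector of half-angle $\varphi$ that has vertex $1$ and opens to the right. Hence the spectrum of
\[
\mathcal L(z)=I+R_0(z)\Delta\cos\varphi
\]
lies in the sector $\{\zeta\neq 0:|\arg\zeta|<\pi-\varphi\}$. The function $\chi(\zeta)=(\zeta^{\beta/2}-1)/(\zeta^{\beta/2}+1)$ maps this sector onto the unit disc. So $U(z)=\log\varrho(\chi(\mathcal L(z)))$ is negative and subharmonic in a neighbourhood of $\{|z|\ge1\}\cup\{\infty\}$.

Consider the arc $|z|=1$, $|z-1|\le\sigma h/2$, whose length is at least $\sigma h$. On it, $|b(z)|\le|z-1|/(2\sinh(\sigma h))\le1/4$. Since $M_1=0$, \eqref{eq:spec} gives $\varrho(R_0\Delta)=\eps^2\varrho(\mathcal K)^2<1/2$ there. The Schwarz lemma on the disc $|\zeta-1|<1$ gives $|\chi(\zeta)|\le|\zeta-1|$, so $U\le-\log2$ on the arc. The mean value inequality at $\infty$ yields
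\[
\varrho(\chi(\mathcal L(\infty)))\le2^{-\sigma h/(2\pi)}\le1-c\sigma h,
\]
where we used $\sigma h\le1$. Now $\zeta_0=1-\eps^2t_0^{-2}\cos\varphi$ is an eigenvalue of $\mathcal L(\infty)$, and $|\zeta_0|\ge\frac12\eps^2|t_0|^{-2}\cos\varphi$. Since $\re\zeta_0^{\beta/2}>0$,
\[
c\sigma h\le1-|\chi(\zeta_0)|\le\frac{2}{|\zeta_0^{\beta/2}+1|}\le2|\zeta_0|^{-\beta/2}\le C(|t_0|/\eps)^\beta .
\]
This proves (b). \qed

\section{Proof for Lemma \ref{lem:posture}}\label{app:posture}

In the base frame, let $o_i$ be the origin of $\{\mathbf B_i\}$, let $\mathbf x_i$ be its first coordinate direction, and let $\mathbf a_i$ be the direction of axis $i$.

(a) Choose a unit vector $\mathbf e\perp\mathbf a_1$, and suppose that $q_1,\dots,q_{i-1}$ have been chosen so that $\mathbf a_i\perp\mathbf e$. As $q_i$ makes a full turn, $\mathbf a_{i+1}$ rotates about $\mathbf a_i$, so the mean value of $\mathbf e^T\mathbf a_{i+1}$ is zero. By continuity we can choose $q_i$ with $\mathbf a_{i+1}\perp\mathbf e$. At the resulting target, load every link by the pure moment $\mathbf e$. The resultant at joint $i$ is the pure moment $(n-i+1)\mathbf e$, which is perpendicular to axis $i$.

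(b) For a uniform manipulator, $o_i=o_{i-1}+a\mathbf x_{i-1}+d\mathbf a_i$.

Let first $\sin\alpha=0$ and $a\ne0$, and take $q_d=0$. Then $\mathbf x_i=\mathbf x_1$ and $\mathbf a_i=\pm\mathbf a_1$. Load link $j$ by the unit force $\mathbf a_1$ acting at $o_j$. These forces are parallel to all axes and so have no moment about them, while $|\mathbf m_i|=|a|\sum_{j\ge i}(j-i)$.

Let now $d\sin\alpha\ne0$, and take $q_{id}=\pi$ for all $i$. Then $\mathbf x_{i+1}=-\mathbf x_i$, and $(\mathrm{Rot}_x(\alpha)\mathrm{Rot}_z(\pi))^2=I$. Hence $\{\mathbf B_{i+2}\}$ is $\{\mathbf B_i\}$ translated by $\mathbf p=d(\mathbf a_1+\mathbf a_2)$. Put $\mathbf f=\mathbf a_1-\mathbf a_2$. The vector $\mathbf p\times\mathbf f=-2d\,\mathbf a_1\times\mathbf a_2$ is nonzero and perpendicular to every axis.

Since $\mathbf a_1$ and $\mathbf a_2$ are linearly independent, there is a wrench with force $\mathbf f$ whose moments about axes $1$ and $2$ vanish. Translating it by $s\mathbf p$ adds the pure moment $s\,\mathbf p\times\mathbf f$, so every such translate has the same property. Every axis is a translate of axis $1$ or $2$ along $\mathbf p$. Therefore all these wrenches have zero moment about all axes.

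Load link $j$ by the translate with $s=\lfloor j/2\rfloor$. In $\{\mathbf B_j\}$ this load equals one of two fixed vectors, according to the parity of $j$. The moment of the resultant about $o_i$ is
\[
\sum_{j\ge i}\left(\tfrac12(j-i)\,\mathbf p\times\mathbf f+O(1)\right)=\tfrac14(n-i)^2\,\mathbf p\times\mathbf f+O(n).
\]
After scaling all loads by a constant so that their norms are at most one, the claim follows. \qed

\section{Proof for Lemma \ref{lem:root}}\label{app:root}

The matrix $Q=GM^{-1/2}$ has orthonormal columns, and $\Pi=I-QQ^T$. Put $Y=G_1DM^{-1/2}$ and $X=Q^TY$. By \eqref{eq:MD},
\[
\frac{\det M_D(t)}{\det M}=\det\bigl(I+t(X+X^T)+t^2Y^TY\bigr)=\det(I+t\mathcal K_D),
\]
where
\[
\mathcal K_D=\begin{bmatrix}X+X^T&Y^T\\-Y&0\end{bmatrix}.
\]
It suffices to find signs for which $\varrho(\mathcal K_D)\ge cn^2$. By Lemma \ref{lem:chain}, $\|G_1\|_1\le Cn^2$, and so $\|\mathcal K_D\|_1\le4\|Y\|_1\le Cn^2$ for all signs. Weyl's inequality gives
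\begin{equation}\label{eq:weyl}
|\tr\mathcal K_D^2|\le\varrho(\mathcal K_D)\,\|\mathcal K_D\|_1\le Cn^2\varrho(\mathcal K_D).
\end{equation}
Since $\|Y\|_F^2=\|X\|_F^2+\|\Pi Y\|_F^2$, we have
\[
\tr\mathcal K_D^2=\tr(X+X^T)^2-2\|Y\|_F^2=2\tr X^2-2\|\Pi Y\|_F^2 .
\]
We average this identity over independent, uniformly distributed signs.

The matrix $X$ is similar to $TD$, where $T=M^{-1/2}Q^TG_1$. By Lemma \ref{lem:chain}, $|T_{ii}|\le\sqrt\mu\,|G_1e_i|\le Cn^{3/2}$ and $\sum_i|T_{ii}|\le\|T\|_1\le Cn^2$. Hence
\[
\mathbb E\tr X^2=\sum_iT_{ii}^2\le Cn^{7/2}.
\]
For the other term,
\[
\mathbb E\|\Pi Y\|_F^2=\mathbb E\tr\bigl(DG_1^T\Pi G_1DM^{-1}\bigr)=\sum_i|\Pi G_1e_i|^2(M^{-1})_{ii}.
\]
For $i\le n/2$, \eqref{eq:normal} and Lemma \ref{lem:posture}(b) give $|\Pi G_1e_i|^2\ge cn^3$. By Lemma \ref{lem:chain}, at least $\lfloor n/14\rfloor$ of these indices satisfy $(M^{-1})_{ii}\ge c$. The sum is therefore at least $cn^4$.

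Thus $\mathbb E\tr\mathcal K_D^2\le-cn^4$ for $n\ge n_0$, and $|\tr\mathcal K_D^2|\ge cn^4$ for some choice of signs. By \eqref{eq:weyl}, $\mathcal K_D$ then has an eigenvalue $\lambda$ with $|\lambda|\ge cn^2$, and we take $t_0=-1/\lambda$. \qed

\begin{thebibliography}{18}

\bibitem{ZhuBook}
W.-H. Zhu, \emph{Virtual Decomposition Control}. Springer, 2010.

\bibitem{Hum20}
J.-P. Humaloja, J.~Koivum\"aki, L.~Paunonen, and J.~Mattila, ``Decentralized observer design for virtual decomposition control,'' 2020, arXiv:2002.01292.

\bibitem{Hej26}
M.~Hejrati, A.~H. Barjini, G.~Alcan, and J.~Mattila, ``Adaptive modular geometric control of robotic manipulators,'' 2026, arXiv:2603.03965.

\bibitem{Yaq26}
S.~Yaqubi, M.~Hejrati, and J.~Mattila, ``Invariant stochastic filtering on SE(3) for inertial-encoder state estimation of serial rigid manipulators,'' 2026, arXiv:2607.00026.

\bibitem{Rom15}
J.~G. Romero, R.~Ortega, and I.~Sarras, ``A globally exponentially stable tracking controller for mechanical systems using position feedback,'' \emph{IEEE Trans. Autom. Control}, vol.~60, no.~3, pp. 818--823, 2015.

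\bibitem{Fea04}
R.~Featherstone, ``An empirical study of the joint space inertia matrix,'' \emph{Int. J. Robot. Res.}, vol.~23, no.~9, pp. 859--871, 2004.

\bibitem{Sko88}
S.~Skogestad, M.~Morari, and J.~C. Doyle, ``Robust control of ill-conditioned plants: High-purity distillation,'' \emph{IEEE Trans. Autom. Control}, vol.~33, no.~12, pp. 1092--1105, 1988.

\bibitem{Bam12}
B.~Bamieh, M.~R. Jovanovi\'c, P.~Mitra, and S.~Patterson, ``Coherence in large-scale networks: Dimension-dependent limitations of local feedback,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~9, pp. 2235--2249, 2012.

\bibitem{Tan80}
A.~Tannenbaum, ``Feedback stabilization of linear dynamical plants with uncertainty in the gain factor,'' \emph{Int. J. Control}, vol.~32, no.~1, pp. 1--16, 1980.

\bibitem{Glo74}
J.~Globevnik, ``Schwarz's lemma for the spectral radius,'' \emph{Rev. Roumaine Math. Pures Appl.}, vol.~19, pp. 1009--1012, 1974.

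\bibitem{Ugr23}
V.~Ugrinovskii, I.~R. Petersen, and I.~Shames, ``A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions,'' 2023, arXiv:2305.06593.

\bibitem{Wu24}
W.~Wu, J.~Chen, M.~R. Jovanovi\'c, and T.~T. Georgiou, ``Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm,'' 2024, arXiv:2409.19882.

\bibitem{Van25}
B.~Van~Scoy and G.~Bianchin, ``Temporal variabilities limit convergence rates in gradient-based online optimization,'' 2025, arXiv:2510.12512.

\bibitem{Bod45}
H.~W. Bode, \emph{Network Analysis and Feedback Amplifier Design}. Van Nostrand, 1945.

\bibitem{Tod14}
E.~Todorov, ``Convex and analytically-invertible dynamics with contacts and constraints: Theory and implementation in MuJoCo,'' in \emph{IEEE International Conference on Robotics and Automation}, 2014, pp. 6054--6061.

\bibitem{Bha97}
R.~Bhatia, \emph{Matrix Analysis}. Springer, 1997.

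\bibitem{Ran95}
T.~Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{Dem84}
S.~Demko, W.~F. Moss, and P.~W. Smith, ``Decay rates for inverses of band matrices,'' \emph{Math. Comp.}, vol.~43, no.~168, pp. 491--499, 1984.

\end{thebibliography}
\end{document}
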